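# Learning Multiplicity Tree Automata by Exchanging Children

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Habrard and Oncina that multiplicity tree automata over a field can be learned from equivalence and membership queries. Our learner, which differs from theirs, keeps an invertible square submatrix of the Hankel matrix. A counterexample supplies one new row and one new column, found by exchanging the children of a single node for trees already in the table. For a nonzero target of rank $r$, the learner returns a minimal automaton $A$ after exactly $r$ equivalence queries and at most $|A|+r^2(m-1)\le |A|m$ membership queries, where $m$ is the size of the largest counterexample. It runs in polynomial time with unit-cost field operations. The zero series takes one equivalence query.

**Keywords:** multiplicity tree automata, Hankel matrix, exact learning.

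## 1 Introduction

Many quantities attached to a tree, such as its probability under a grammar or the number of occurrences of a symbol, can be computed from the leaves to the root by multilinear maps. Multiplicity tree automata [BR82] formalize these computations. The inference problem is to recover such an automaton by questioning an oracle about the function it computes.

Angluin [Ang87] solved the corresponding problem for deterministic string automata, and Beimel et al. [BBB+00] treated multiplicity automata on strings. For trees, the main theorem of Habrard and Oncina [HO06, Theorem 2] states that a minimal automaton $A$, of dimension $r$, is learned in polynomial time with at most $r$ equivalence queries and $|A|m$ membership queries. Their argument builds a hierarchical generator, proves a representation theorem for it, and then maintains a closed, consistent and suffix complete table.

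The closest work, and the simplest earlier proof of learnability that we know, is by Marušić and Worrell [MW15]. They maintain a closed rectangular table and locate a lowest subtree of the counterexample on which the hypothesis is wrong. They then add a column for every way of replacing an initial segment of its children by trees of the table. An induction with Kronecker products shows that the rank grows. Their bound on membership queries is quadratic in $|A|$.

In this paper, we obtain all the guarantees of the theorem of Habrard and Oncina for a shorter algorithm. At a node where the hypothesis makes an error, we exchange children for trees of the table as long as an error persists. There is no error once all the children are in the table, so some child cannot be exchanged. This child is the new row, and its surroundings give the new column. One column operation proves that the enlarged table is invertible. There is no closure or consistency procedure, no structural condition on the rows, and no expansion over tuples of rows.

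Several ingredients come from earlier work. The search for a faulty subtree and the shape of the new context are from [MW15]. Square invertible tables are known for strings; see for instance Kaznatcheev and Panangaden [KP21]. Drewes and Högberg [DH07] replace subtrees by representatives while preserving an error, for deterministic tree automata. Our contribution is the exchange step of Lemma 3, which selects a single column and so keeps the table square, together with the resulting query bounds.

Section 2 fixes the notation. Section 3 associates an automaton with a square table and shows how to enlarge the table. Section 4 gives the learner and proves the theorem. The proofs use only elementary linear algebra.

## 2 Background

Let $K$ be a field and $F=F_0\cup\dots\cup F_P$ a finite ranked alphabet, where $F_p$ contains the symbols of arity $p$. The set $M(F)$ of *trees* consists of the terms $f(t_1,\dots,t_p)$ with $f\in F_p$ and *children* $t_1,\dots,t_p\in M(F)$. The elements of $F_0$ are the *leaves*. The *size* of a tree is its number of nodes.

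### 2.1 Recognizable Tree Series

A *tree series* is a map $S:M(F)\to K$.

**Definition 1.** A *multiplicity tree automaton* (MTA) $A=(V,\mu,\lambda)$ consists of a finite dimensional vector space $V$ over $K$, a $p$-linear map $\mu(f):V^p\to V$ for each $f\in F_p$, and a linear form $\lambda$ on $V$. For $p=0$, $\mu(f)$ is a vector. We set
$$\mu(f(t_1,\dots,t_p))=\mu(f)(\mu(t_1),\dots,\mu(t_p)).$$
The automaton *represents* the series $t\mapsto\lambda(\mu(t))$, and such a series is *recognizable*. A representation is *minimal* if its dimension $\dim V$ is as small as possible.

### 2.2 Contexts

A *context* is a tree with exactly one occurrence of an additional leaf symbol $\square$. If $x$ is a tree or a context, then $x\cdot c$ is the result of substituting $x$ for $\square$ in the context $c$. Thus $t\cdot\square=t$ and $(t\cdot\gamma)\cdot c=t\cdot(\gamma\cdot c)$.

### 2.3 Multilinear Functions

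Given a basis of $V$, any assignment of vectors to the $p$-tuples of basis elements extends to a unique $p$-linear map $V^p\to V$. An MTA of dimension $d$ is therefore described by
$$|A|=d+\sum_p |F_p|\,d^{p+1}$$
coefficients. This number is its *size*.

## 3 Hankel Matrix and Square Tables

### 3.1 The Hankel Matrix

**Definition 2.** The *Hankel matrix* $H$ of a series $S$ has a row for each tree $t$, a column for each context $c$, and entries $H_{t,c}=S(t\cdot c)$.

We need only the following standard inequality.

**Lemma 1.** *If $(V,\mu,\lambda)$ represents $S$, then $\operatorname{rank}(H)\le\dim V$.*

*Proof.* Fix a context $c$. By multilinearity and induction on $c$, the vector $\mu(t\cdot c)$ is a linear function of $\mu(t)$. Hence every column $t\mapsto\lambda(\mu(t\cdot c))$ is a linear combination of the $\dim V$ coordinates of $t\mapsto\mu(t)$. ∎

### 3.2 The Automaton of a Square Table

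**Definition 3.** A *square table* of order $d$ is a pair $(B,C)$ of a set of $d$ trees and a set of $d$ contexts, such that $\square\in C$ and the submatrix $H_{B,C}$ is invertible.

Fix a square table. For any tree $t$, let $\rho(t)=(S(t\cdot c))_{c\in C}\in K^C$, and write $[v]_c$ for the coordinates of $v\in K^C$. The vectors $\rho(b)$, $b\in B$, form a basis of $K^C$. We can thus define an MTA $A(B,C)=(K^C,\mu,\lambda)$ by
$$\lambda(v)=[v]_\square,\qquad \mu(f)(\rho(b_1),\dots,\rho(b_p))=\rho(f(b_1,\dots,b_p))\quad(b_1,\dots,b_p\in B).\tag{1}$$

**Definition 4.** The *defect* of a tree is the vector
$$\Delta(f(t_1,\dots,t_p))=\rho(f(t_1,\dots,t_p))-\mu(f)(\rho(t_1),\dots,\rho(t_p)).$$

By (1), a tree whose children all lie in $B$ has defect zero. This includes the leaves.

**Lemma 2.** *If $\lambda(\mu(z))\ne S(z)$, then some subtree of $z$, possibly $z$ itself, has a nonzero defect.*

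*Proof.* Otherwise $\rho$ and $\mu$ satisfy the same recursion on the subtrees of $z$. Then $\mu(z)=\rho(z)$, and so $\lambda(\mu(z))=[\rho(z)]_\square=S(z)$. ∎

### 3.3 Exchanging Children

Algorithm 1 turns a nonzero defect into a larger table.

> **Algorithm** `extend`$(B,C,z)$
>
> **input:** a square table $(B,C)$ and a tree $z$ on which $A(B,C)$ and $S$ differ
> **output:** a larger square table
>
> 1. Find a subtree $f(t_1,\dots,t_p)$ of $z$ and $c\in C$ with $[\Delta(f(t_1,\dots,t_p))]_c\neq0$.
> 2. For $j=1,\dots,p$:
>    - let $\gamma=f(b_1,\dots,b_{j-1},\square,t_{j+1},\dots,t_p)$;
>    - if $[\Delta(b\cdot\gamma)]_c\ne0$ for some $b\in B$, let $b_j$ be such a $b$;
>    - otherwise return $(B\cup\{t_j\},\,C\cup\{\gamma\cdot c\})$.

*Algo. 1: Adding one row and one column.*

**Lemma 3.** *On a square table of order $d$, `extend` returns a square table of order $d+1$.*

*Proof.* Step 1 succeeds by Lemma 2. Each exchange of $t_j$ for $b_j$ keeps coordinate $c$ of the defect nonzero. Since a tree with all its children in $B$ has defect zero, the algorithm must return at some position $j$. At that position,
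$$[\Delta(t_j\cdot\gamma)]_c\ne0\qquad\text{and}\qquad[\Delta(b\cdot\gamma)]_c=0\ \text{ for all } b\in B.\tag{2}$$
For every tree $t$, Definition 4 gives
$$[\Delta(t\cdot\gamma)]_c=H_{t,\gamma\cdot c}-\big[\mu(f)\big(\rho(b_1),\dots,\rho(b_{j-1}),\rho(t),\rho(t_{j+1}),\dots,\rho(t_p)\big)\big]_c .$$
The last term is linear in $\rho(t)$, so as a function of $t$ it is a linear combination of the columns of $H$ indexed by $C$. Append the row $t_j$ and the column $\gamma\cdot c$ to $H_{B,C}$, and subtract this combination from the new column. By (2), the result is
$$\begin{pmatrix}H_{B,C}&0\\ \rho(t_j)&[\Delta(t_j\cdot\gamma)]_c\end{pmatrix},$$
which has a nonzero determinant. Hence the enlarged matrix is invertible. In particular it has no repeated row or column, so $t_j\notin B$ and $\gamma\cdot c\notin C$. ∎

**Example.** Let $F_0=\{a,b\}$ and $F_2=\{f\}$. Let $S$ be $1$ on $a$, $b$, $f(a,b)$, $f(b,a)$, $f(b,b)$, and $0$ elsewhere. The table $(\{a\},\{\square\})$ gives $\mu(f)=0$, so its automaton is wrong on $z=f(b,b)$, which has defect $1$. The first exchange gives $f(a,b)$, still of defect $1$. The second would give $f(a,a)$, of defect $0$. We therefore add the row $b$ and the column $f(a,\square)$, and obtain the matrix $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$.

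The new column is not among the suffixes $\square$, $f(\square,b)$, $f(b,\square)$ of $z$. On these three columns, the rows $a$ and $b$ coincide and the row $f(a,a)$ is zero. In the terminology of [HO06], this gives a closed, suffix complete table with generator $\{a\}$ whose automaton is still wrong on $z$. So Lemma 5 of [HO06], whose proof is only sketched there, does not hold as stated. This is a further reason to change the algorithm.

## 4 Inference Algorithm

In Angluin's model, the learner knows $F$ and has two oracles for the target $S$. A *membership query* on a tree $t$ returns $S(t)$. An *equivalence query* on an MTA returns YES if the MTA represents $S$, and otherwise a *counterexample*, that is, a tree on which they differ.

Our learner obtains each value of $S$ that it needs by a membership query, and stores it so that no query is repeated. Field operations have unit cost, and trees are written out in full.

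> **Algorithm** `Learn`
>
> **input:** membership and equivalence oracles for $S$
> **output:** a minimal MTA representing $S$
>
> 1. If $S(a)\ne0$ for some $a\in F_0$, let $(B,C)=(\{a\},\{\square\})$. Otherwise submit the MTA of dimension $0$ to the equivalence oracle, and return it if the answer is YES. Given a counterexample $z$, write $z=a\cdot c$ with $a\in F_0$ and let $(B,C)=(\{z,a\},\{\square,c\})$.
> 2. Submit $A(B,C)$ to the equivalence oracle, and return it if the answer is YES.
> 3. Given a counterexample $z$, replace $(B,C)$ by `extend`$(B,C,z)$ and go to step 2.

*Algo. 2: The learner.*

**Theorem 1.** *Let $S\neq0$ be a recognizable tree series over a field, and let $r=\operatorname{rank}(H)$. Let $m$ be the largest size of a counterexample received, with $m=1$ if there is none. Then `Learn` returns a minimal representation $A$ of $S$. It makes exactly $r$ equivalence queries, the successful one included, and at most*
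$$|A|+r^2(m-1)\le|A|\,m$$
*membership queries. With unit-cost field operations, its running time is polynomial in $|A|$, $m$ and the largest arity $P$ of the alphabet.*

*Proof.* **Correctness and equivalence queries.** Step 1 produces a square table. This is clear in its first case. In the second case, $S(z)\ne0$ and the matrix is
$$\begin{pmatrix}S(z)&S(z\cdot c)\\0&S(z)\end{pmatrix}.$$
In both cases, the order of the table is one more than the number of equivalence queries made so far. By Lemma 3, every later counterexample raises the order by one. The automaton of the table of order $d$ is therefore the subject of the $d$-th equivalence query.

The order of an invertible submatrix of $H$ is at most $r$, which is finite by Lemma 1. So the learner halts with a representation of $S$ of dimension $d\le r$. By Lemma 1 again, $d=r$ and this representation is minimal.

**Membership queries.** Let $(B,C)$ be the final table, which contains all the earlier ones. Every tree of $B$ is a leaf or a subtree of a counterexample. Hence each value requested is of one of three kinds:

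1. $S(f(b_1,\dots,b_p)\cdot c)$ with $p\ge0$, $f\in F_p$, $b_i\in B$ and $c\in C$;
2. $S(t\cdot c)$, where $t$ is a non-leaf subtree of a counterexample and $c\in C$;
3. $S(b\cdot\gamma\cdot c)$, requested by `extend` at a position $j<p$. (At position $p$, the value is of the first kind.)

There are at most $\sum_p|F_p|r^{p+1}\le|A|$ values of the first kind. Consider a counterexample in which `extend` selects a node of arity $p$. We have $p\ge1$, and the counterexample has at least $p$ leaf nodes. It thus accounts for at most $(m-p)r$ values of the second kind and $(p-1)r$ of the third, which makes $(m-1)r$ in all. A counterexample received in step 1 of `Learn` accounts for at most $(m-1)r$ values, all of the second kind.

There are at most $r$ counterexamples, so the total is at most $|A|+r^2(m-1)$. If $m=1$, this equals $|A|m$. If $m>1$, some symbol has positive arity, so $r^2\le|A|$ and the total is at most $|A|m$.

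**Time.** The trees of $B$ and the initial contexts have size at most $m$. A new context $\gamma\cdot c$ has at most $1+(p-1)m\le m^2$ more nodes than $c$. Hence all contexts have size at most $rm^2$, and all queried trees have size at most $rm^2+(P+1)m$.

There are at most $r\le|A|$ rounds. Each round inverts $H_{B,C}$, expresses the at most $|A|$ vectors of (1) in the basis $(\rho(b))_{b\in B}$, and computes at most $m+Pr$ defects. Each defect requires one evaluation of a multilinear map with at most $|A|$ coefficients. All of this takes polynomial time. ∎

**Remark (the zero series).** If $S=0$, then `Learn` stops after $|F_0|$ membership queries and one equivalence query. When there are infinitely many trees, that equivalence query is unavoidable, because finitely many zero values do not determine the series. For $r=0$, the bound of [HO06] must therefore be read as counting only unsuccessful equivalence queries.

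To meet both bounds for every $r\ge0$ under this reading, replace step 1 by a simpler one: submit the MTA of dimension $0$ at once and, given a counterexample $z$, start from $(\{z\},\{\square\})$. This variant makes no membership query when $S=0$. Otherwise, the proof above gives exactly $r$ counterexamples and the same bounds on membership queries and time.

The termination argument uses only the finiteness of $r$. Together with Lemma 1, it therefore also yields the rank theorem of Bozapalidis and Louscou-Bozapalidou [BL83], a form of which is proved in [HO06] as a preliminary to learning.

**Corollary 1.** *A tree series over a field is recognizable if and only if its Hankel matrix has finite rank. This rank is then the dimension of a minimal representation.*

## 5 Conclusion

The learnability of multiplicity tree automata follows from two observations about an invertible Hankel submatrix. A counterexample contains a subtree with a nonzero defect, and exchanging the children of this subtree produces a larger invertible submatrix. The rank bounds the number of such steps, which gives termination and minimality together. The same argument lowers the bound on membership queries from $|A|m$ to $|A|+r^2(m-1)$.
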